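# Dictionary based Robust PCA without the Low-Rank Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the separation of a data matrix into a background and a component that is sparse in a known dictionary. The background has Gaussian columns with an arbitrary unknown covariance. The sparse coefficients have random support and signs, and arbitrary magnitudes. We show that a polynomial-time algorithm does as well, up to constants, as the best linear filter with small cross-talk that could be designed if the covariance were known. For a random overcomplete dictionary in $\mathbb R^n$ and a background of rank $r$, it recovers $n-r$ non-zeros per column up to a logarithmic factor, from a nearly linear number of columns. We also prove that convex demixing fails beyond $O((n-r)^2/r)$ non-zeros per column. Noisy and full-rank backgrounds are covered, with no dependence on the condition number.

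## 1. Introduction

Finding a few known signatures inside an unknown, highly correlated background is a recurring task in data analysis. We study it through the model
$$Y=X+RA, \tag{1}$$
where $Y\in\mathbb R^{n\times m}$ is observed, $R\in\mathbb R^{n\times d}$ is a known dictionary, $A\in\mathbb R^{d\times m}$ is sparse, and $X$ is the background.

Several familiar problems are instances of (1). If the column space or the covariance of $X$ is known, one projects or whitens, and what remains is sparse recovery [4, 5]. If $R=I$ and $X$ has low rank, (1) is Robust PCA [6, 7]. Its noisy version is treated in [8], with conditions that involve the condition number of $X$, and in [9], with an error that grows with the largest entry of $X$. If $R=I$ and $X$ has full rank, (1) is a model of cellwise outliers [10].

The closest works are those of Mardani, Mateos and Giannakis [2] and of Rambhatla, Li and Haupt [1] (see also [3]). They take $X$ of low rank $r$ and analyze the program
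$$\min_{X,A}\ \|X\|_*+\lambda\|A\|_1\quad\text{s.t.}\quad Y=X+RA. \tag{2}$$
The guarantee in [1] covers at most $m/(2r)$ non-zeros in total, which is less than one per column. Its authors observe much better behavior in simulations and call for a randomized analysis.

The natural benchmark for such an analysis is an oracle that knows the column space of $X$. It keeps $n-r$ clean measurements per column, so with a good dictionary it recovers about $(n-r)/\log d$ non-zeros per column. We show that this benchmark can be reached without the oracle, and we make three contributions.

First, we prove an oracle inequality that applies to every dictionary and every background covariance (Theorem 1). It assumes no low rank, spectral gap or signal-to-noise ratio. Second, we show that it yields recovery whenever the dictionary, after some *unknown* projection or whitening, meets a standard condition for sparse recovery (Corollary 2). Third, we prove that (2) cannot match these results at high rank, for any $\lambda$ (Proposition 8). To our knowledge, no earlier guarantee for overcomplete dictionaries allows rank $n-o(n)$.

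The setting fits target detection in hyperspectral imaging and radar, where the background is correlated but seldom exactly low-rank. Classical adaptive filters learn it from target-free samples [12]. Here every sample may contain many targets of arbitrary strength.

The algorithm borrows several ideas. Minimizing output energy under a unit-gain constraint is due to Capon [11]. Convex design of filters with small cross-talk appears in [13, 15]. Layered thresholding decoders come from [14], and decreasing thresholds were used for Robust PCA in [16]. Reusing randomness by randomized rounding goes back to [17]. For thin dictionaries, related results are known in confounder adjustment [18].

Section 2 sets up the problem and the algorithm. Section 3 states and proves the main result, Section 4 derives the trade-off between rank and sparsity for random dictionaries, and Section 5 concludes.

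## 2. Problem Formulation

We are given $Y$, $R$, a bound $M$ on the entries of $A$, an upper bound $\rho\in(0,1]$ on their density, and a number $N\ge1$ of bits of precision. The bound $M$ may be very loose. We estimate $A$ and then set $\hat X=Y-R\hat A$. As in [1], the dictionary is *thin* if $d\le n$ and *fat* otherwise.

We write $\|W\|$ for the spectral norm, $\|W\|_\infty$ for the largest absolute entry, and $\|W\|_{2,\infty}$ for the largest row norm. The matrix $P_S$ projects onto the coordinates in $S$. Put $L:=\log(3dmN)$. For a matrix $W$ with $d$ rows, define the norm
$$\|W\|_\rho:=\max\{\sqrt L\,\|W\|_{2,\infty},\ \sqrt\rho\,\|W\|\}.$$
It satisfies $\|WW'\|_\rho\le\|W\|_\rho\|W'\|$. Below, $c$ and $\gamma$ are small absolute constants.

**Filters.** A matrix $B\in\mathbb R^{d\times n}$ is *admissible* if $\Theta=BR$ satisfies
$$\Theta_{ii}=1,\qquad |\Theta_{il}|\le \frac cL\quad(i\ne l),\qquad \|\Theta\|_\rho,\ \|\Theta^\top\|_\rho\le\frac{c}{\sqrt\rho}. \tag{3}$$
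Thus $B$ passes each atom with unit gain and limited cross-talk. These constraints are convex in $B$ and do not involve $X$.

**Decoder.** Let $\eta_\tau$ be the odd function with derivative $\eta_\tau'(v)=\min\{(|v|/\tau-1)_+,1\}$. This smoothed soft thresh-old vanishes on $[-\tau,\tau]$, and
$$0\le\eta_\tau'\le1,\qquad \eta_\tau'\text{ is }\tfrac1\tau\text{-Lipschitz},\qquad |v-\eta_\tau(v)|\le\tfrac32\tau .$$
Given a bound $\Delta$ on the coefficients, put $\tau_t=2^{-t}\Delta$. Filters $B_0,\dots,B_{t-1}$ define a decoder $y\mapsto h^t(y)$ by
$$h^0=0,\qquad h^{s+1}=\eta_{\tau_s}\big(h^s+B_s(y-Rh^s)\big), \tag{4}$$
where $\eta$ acts entrywise.

**One pass.** Let $T=\lceil15L\rceil$ and $q=\lfloor m/(2T)\rfloor$. Split the columns into two halves. In each half, take disjoint batches $Y_0,\dots,Y_{T-1}$ of $q$ columns. For $t=0,\dots,T-1$, compute the residual $Z_t=Y_t-Rh^t(Y_t)$ and solve the semidefinite program
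$$B_t\in\arg\min\{\|BZ_t\|_\rho:\ B\text{ admissible}\}. \tag{5}$$
Accept $B_t$ if the minimum is at most $\gamma\tau_t\sqrt q$. Otherwise stop training on this half. Finally, decode each half with the filters accepted on the *other* half. The pass is *complete* if all $2T$ filters were accepted.

**Algorithm.** For $\nu=0,\dots,N-1$:

1. Run one pass on the current data with $\Delta=2^{-\nu}M$, obtaining $\tilde A$.
2. If the pass is incomplete or $\nu=N-1$, stop. Output $\hat A$, the sum of $\tilde A$ and all stored matrices.
3. Otherwise draw $u_\nu$ uniformly from $[0,1)$ and let
$$Q_\nu(v)=\operatorname{sign}(v)\,\tfrac\Delta2\,\big\lfloor 2|v|/\Delta+u_\nu\big\rfloor .$$
Store $Q_\nu(\tilde A)$, applied entrywise, and subtract $RQ_\nu(\tilde A)$ from the data.

The algorithm solves $O(NL)$ semidefinite programs of polynomial size. We treat their solutions as exact.

## 3. Main Result

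We begin with the quantities and assumptions that enter the theorem.

**Assumption A.1.** $X=FG$, where $F\in\mathbb R^{n\times r}$ is an arbitrary fixed unknown matrix and $G\in\mathbb R^{r\times m}$ has independent standard normal entries. The background covariance is $\Sigma=FF^\top$, and $r\ge n$ is allowed.

**Assumption A.2.** $A_{ij}=\delta_{ij}\varepsilon_{ij}M_{ij}$, where the $M_{ij}\in[-M,M]$ are arbitrary fixed numbers, $\delta_{ij}\sim\text{Bernoulli}(p)$ with $p\le\rho$, and the $\varepsilon_{ij}$ are uniform signs. These variables are independent of each other and of $G$. We write $k=pd$ for the expected column sparsity.

**Definition D.1.** The *oracle level* is
$$\tau_*:=\inf\{\|BF\|_\rho:\ B\text{ admissible}\}.$$
It measures the least amount of background that an admissible filter lets through. We put $\omega:=\tau_*+2^{-N}M$.

**Definition D.2.** $\Pi$ is the orthogonal projector onto the row space of $R$, and $\ell:=\max_i\Pi_{ii}\le1$.

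**Assumption A.3.** An admissible filter exists, and $m\ge CL\big(r+\ell L(k+L^2)/\rho\big)$.

**Theorem 1.** *There are absolute constants $c,\gamma,C>0$ such that, under A.1–A.3, the following hold with probability at least $1-(dmN)^{-5}$.*

- *$\hat A_{ij}=0$ whenever $A_{ij}=0$, and $\|\hat A-A\|_\infty\le C\omega$.*
- *$\|\Pi(\hat A-A)\|\le C\omega\sqrt{pm+\ell L(k+L^2)}$.*

The second bound controls $\hat X-X=-R\,\Pi(\hat A-A)$. If $\tau_*=0$, the error is $O(2^{-N}M)$. If in addition $A$ has integer entries, rounding $\hat A$ recovers both components exactly once $N\ge\log_2M+C$.

The next statement bounds $\tau_*$. The matrix $P$ in it stands for any preprocessing that an oracle might apply, and the algorithm never sees it.

**Corollary 2.** *Let $P$ be any matrix with $n$ columns. Put $\Phi=PR$, with columns $\phi_i$, and $\sigma=\|PF\|$. In each of the following cases an admissible filter exists and $\tau_*\le3\sigma\sqrt L$.*

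- *(Thin.) $\Phi=I$ and $\rho\le c^2/L$.*
- *(Fat, incoherent.) $1\le\|\phi_i\|\le2$ for all $i$, $|\langle\phi_i,\phi_l\rangle|\le c/L$ for $i\ne l$, and $\rho\le c^2/(4L\|\Phi\|^2)$.*
- *(Fat, RIP.) $\frac12\|v\|^2\le\|\Phi v\|^2\le\frac32\|v\|^2$ for all $K$-sparse $v$, where $CL^2\le K\le d$ and $\rho d\le K/(CL^3)$.*

For a rank-deficient background, any $P$ that annihilates its column space has $\sigma=0$. In the thin case such a $P$ exists as soon as the atoms are linearly independent modulo that space. No frame bound or angle enters. The second case consists of the conditions of Tropp [4] and Candès and Plan [5] for sparse recovery in a *known* background.

For invertible $\Sigma$, let $v_i=1/(R_i^\top\Sigma^{-1}R_i)$, where $R_i$ is the $i$th atom, and take $P=(\max_i v_i)^{1/2}\Sigma^{-1/2}$. If the second case applies, then $\tau_*=O(\sqrt{v_iL})$ for every $i$. Here $v_i$ is the variance of the Gaussian noise through which $A_{ij}$ is seen even when $\Sigma$ and all other coefficients are known.

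### 3.1 Proof

We first show that the decoding error is a sub-Gaussian vector supported on the true support. It then carries little energy in every direction, so (5) effectively sees only the background. Finally, rounding lets every pass reuse the same columns.

The symbol $C_0$ denotes absolute constants that do not depend on $c$ or $\gamma$. We choose $\gamma$ small, then $c$ small, then $C$ large. An event is *rare* if its probability is $O(e^{-10L})$. We discard $O(dmNT)$ rare events in total. Since A.3 makes $L$ large, this gives the stated probability.

We use four known inequalities.

- **(F1)** Matrix Chernoff [19]. Let $x_j$ be independent vectors in a space of dimension at most $d$, with $\|x_j\|^2\le b$. Outside a rare event, $\|\sum x_jx_j^\top\|\le C_0(\|\sum\mathbb E\,x_jx_j^\top\|+bL)$.
- **(F2)** Decoupling [20]. Let $\Xi$ have zero diagonal, and let $S,S'$ be independent Bernoulli sets of the same density. Then $\mathbb P(\|P_S\Xi P_S\|>C_0u)\le C_0\,\mathbb P(\|P_S\Xi P_{S'}\|>u)$.
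- **(F3)** Log-Sobolev bounds [21, Ch. 5]. Let $\varepsilon^{(l)}$ be the sign vector $\varepsilon$ with entry $l$ flipped. If $\sum_l(f(\varepsilon^{(l)})-f(\varepsilon))^2\le b$ for all $\varepsilon$, then $\log\mathbb E\,e^{f-\mathbb Ef}\le b/4$. If $f$ is a $\beta$-Lipschitz function of a standard Gaussian vector, then $\log\mathbb E\,e^{f-\mathbb Ef}\le\beta^2/2$.
- **(F4)** Quadratic forms [22]. Suppose $\mathbb E\,e^{\langle v,x\rangle}\le e^{\beta^2\|v\|^2}$ for all $v$. For fixed $W$, outside a rare event, $\|Wx\|^2\le C_0\beta^2(\|W\|_F^2+L\|W\|^2)$.

Let $S=\{i:\delta_{ij}=1\}$ for one column $j$. Applying (F1) to the rows of a fixed matrix $W$ gives, outside a rare event,
$$\|P_SW\|^2\le C_0\big(p\|W\|^2+L\|W\|_{2,\infty}^2\big)\le C_0\|W\|_\rho^2 . \tag{6}$$

The first lemma is a version of the random submatrix bound in [4].

**Lemma 3.** *Let $B$ be a fixed admissible filter and $\Xi=BR-I$. Outside rare events,*
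$$\|\Xi P_S\|_{2,\infty}\le C_0c/\sqrt L,\qquad \|P_S\Xi P_S\|\le C_0c .$$

*Proof.* By (3), each row of $\Xi$, viewed as a column vector, has $\rho$-norm at most $c/\sqrt L$. So (6) gives the first bound.

Since $\|\Theta\|\ge1$, we have $\|\Xi^\top\|_\rho\le2c/\sqrt\rho$. For an independent copy $S'$, (6) then gives $\|\Xi P_{S'}\|\le C_0c/\sqrt\rho$. Together with the first bound for $S'$, this shows $\|\Xi P_{S'}\|_\rho\le C_0c$. Applying (6) conditionally on $S'$ gives $\|P_S\Xi P_{S'}\|\le C_0c$, and (F2) finishes the proof. ∎

The main difficulty is that, after one step of (4), the errors of different coefficients depend on one another. The next lemma controls this dependence.

**Lemma 4.** *Fix $t\le T$ and admissible filters $B_0,\dots,B_{t-1}$ with $\|B_sF\|_\rho\le3\gamma\tau_s$. Let $y=Fg+Ra$ be a column of the model, with magnitudes at most $\Delta$. Then there is a random vector $\bar e$, depending only on this column's variables, such that*
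$$\mathbb E\big[e^{\langle v,\bar e\rangle}\mid S\big]\le\exp\big(24\,\tau_t^2\|P_Sv\|^2\big)\quad\text{for all }v. \tag{7}$$
*Outside rare events, $h^t(y)-a=\bar e$, $\|\bar e\|_\infty\le5\tau_t$, and $h^t(y)$ vanishes wherever $a$ does.*

*Proof.* Put $\Xi_s=B_sR-I$. By Lemma 3 and (6), outside rare events $S$ satisfies, for all $s<t$,
$$\|P_S\Xi_sP_S\|\le\tfrac1{16},\qquad\|\Xi_sP_S\|_{2,\infty}\le C_0c/\sqrt L,\qquad\|P_SB_sF\|\le\tau_s. \tag{8}$$
Set $\bar e=0$ if (8) fails. Otherwise condition on $S$, so that the remaining randomness is $g$ and the signs $\varepsilon$ on $S$. Define
$$e^0=-a,\qquad z^s=B_sFg-\Xi_se^s,\qquad e^{s+1}=P_S\big(\eta_{\tau_s}(a+z^s)-a\big), \tag{9}$$
and let $\bar e=e^t$. Without the projection $P_S$, this is exactly the recursion for $h^s-a$.

*Dependence on $g$.* We claim that $e^s$ is $4\tau_s$-Lipschitz in $g$. This is trivial for $s=0$. If it holds for $s$, then by (8) the Lipschitz constant of $e^{s+1}$ is at most $\tau_s+4\tau_s/16\le4\tau_{s+1}$.

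*Dependence on the signs.* Fix $(\varepsilon,g)$. Let $D^s$ be the $S\times S$ matrix whose $l$th column is $e^s(\varepsilon^{(l)},g)-e^s(\varepsilon,g)$. We claim that
$$\|D^s\|\le8\tau_s. \tag{10}$$
This holds for $s=0$ because $D^0=\operatorname{diag}(2a_l)$. Assume it holds for $s$, and write $\tau=\tau_s$, $\eta=\eta_\tau$ and $z=z^s$. Flipping sign $l$ changes $z$ on $S$ by the $l$th column of $H=-(\Xi_s)_{SS}D^s$, and $\|H\|\le\tau/2$. Hence
$$D^{s+1}_{il}=\eta(a_i+z_i+H_{il})-\eta(a_i+z_i)+b_l\mathbf 1_{\{i=l\}} .$$
Here, with $\psi(v)=v-\eta(v)$,
$$b_l=\psi(a_l+z_l+H_{ll})-\psi(-a_l+z_l+H_{ll}),\qquad |b_l|\le3\tau .$$
By Taylor's theorem,
$$D^{s+1}=\operatorname{diag}\big(\eta'(a_i+z_i)\big)H+J+\operatorname{diag}(b_l),\qquad |J_{il}|\le H_{il}^2/(2\tau).$$
Every absolute row sum and column sum of $J$ is at most $\|H\|^2/(2\tau)\le\tau/8$, so $\|J\|\le\tau/8$. Therefore
$$\|D^{s+1}\|\le\big(\tfrac12+\tfrac18+3\big)\tau\le8\tau_{s+1},$$
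which proves (10).

*Concentration.* Let $f=\langle v,e^s\rangle$. By (10), the squared changes of $f$ under single sign flips sum to at most $64\tau_s^2\|P_Sv\|^2$. The function $\mathbb E_\varepsilon f$ is $4\tau_s\|P_Sv\|$-Lipschitz in $g$. Also $\mathbb Ef=0$, because $e^s(-\varepsilon,-g)=-e^s(\varepsilon,g)$. Applying (F3) in $\varepsilon$ and then in $g$ gives (7) for every $e^s$, with $\tau_s$ in place of $\tau_t$.

*Removing the projection.* Each entry of $B_sFg$ is Gaussian with standard deviation at most $3\gamma\tau_s/\sqrt L$. By (7) and (8), each entry of $\Xi_se^s$ is sub-Gaussian with parameter $C_0c\tau_s/\sqrt L$. So outside rare events $\|z^s\|_\infty\le\tau_s$ for all $s<t$.

On this event $\eta_{\tau_s}(a_i+z_i^s)=0$ whenever $a_i=0$. The projection in (9) therefore has no effect, and $e^s=h^s-a$ by induction. Finally,
$$\|e^{s+1}\|_\infty\le\|z^s\|_\infty+\tfrac32\tau_s\le5\tau_{s+1},$$
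while $\|e^0\|_\infty\le\tau_0$. ∎

**Lemma 5.** *Apply the fixed decoder of Lemma 4 to $m'\le m$ columns of the model, and let $E$ be the matrix of errors. Outside rare events,*
$$\|\Pi E\|^2\le C_0\tau_t^2\big(pm'+\ell L(k+L^2)\big).$$

*Proof.* We may replace the columns of $E$ by the independent vectors $\bar e$ of Lemma 4. By (7), each satisfies
$$\mathbb E\,\bar e\bar e^\top\preceq48\tau_t^2\,\mathbb EP_S=48p\tau_t^2I .$$

For an admissible filter $\Theta=\Theta\Pi$, so $1=\Theta_{ii}\le\|\Theta\|_{2,\infty}\sqrt\ell$. By (3), this gives $p\le\rho\le\ell$.

Now apply (6) to $W=\Pi$ and to the all-ones vector. We obtain
$$\|\Pi P_S\|^2\le C_0\ell L,\qquad \|\Pi P_S\|_F^2\le\ell|S|\le C_0\ell(k+L).$$
By (F4), conditionally on $S$, the bound $\|\Pi\bar e\|^2\le C_0\tau_t^2\ell(k+L^2)$ fails only rarely. Replace $\Pi\bar e$ by zero when it fails, which does not increase its second moment matrix, and apply (F1). ∎

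We can now analyze the training step.

**Lemma 6.** *Condition on accepted filters $B_0,\dots,B_{t-1}$ that satisfy the hypothesis of Lemma 4. Outside rare events, either $B_t$ is accepted and $\|B_tF\|_\rho\le3\gamma\tau_t$, or it is rejected and $\tau_t\le4\tau_*/\gamma$.*

*Proof.* The batch $Y_t$ is independent of the earlier filters. Write its residual as $Z_t=FG_t-RE$.

By A.3, $q$ exceeds a large multiple of $r+L$. So outside a rare event all singular values of the $r\times q$ Gaussian matrix $G_t$ lie in $[\sqrt q/2,2\sqrt q]$. Then, for every $B$,
$$\tfrac12\sqrt q\,\|BF\|_\rho\le\|BFG_t\|_\rho\le2\sqrt q\,\|BF\|_\rho .$$

Lemma 5 and A.3 give $\|\Pi E\|\le C_0\tau_t\sqrt{\rho q}$. Hence, simultaneously for all admissible $B$,
$$\|BRE\|_\rho\le\|BR\|_\rho\,\|\Pi E\|\le C_0c\,\tau_t\sqrt q\le\tfrac12\gamma\tau_t\sqrt q .$$

If $B_t$ is accepted, these two bounds give $\frac12\|B_tF\|_\rho\le\frac32\gamma\tau_t$. If it is rejected, every admissible $B$ satisfies $\gamma\tau_t<2\|BF\|_\rho+\frac12\gamma\tau_t$, so $\tau_*\ge\gamma\tau_t/4$. ∎

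**Proof of Theorem 1.** Consider first one pass on data that satisfy A.1 and A.2 with magnitudes at most $\Delta$. By Lemma 6 and induction, all accepted filters satisfy the hypothesis of Lemma 4. Each decoder, including its depth $t$, is independent of the half to which it is applied. So Lemmas 4 and 5 hold for that half at level $\tau_t$.

If the pass is complete, both levels equal $2^{-T}\Delta$. If it is incomplete, both are at most $4\tau_*/\gamma$. Indeed, Lemma 6 gives this for a half that stopped early, and a half that did not stop has a smaller level.

It remains to justify the reuse of the data. Define an ideal sequence, independently of how the algorithm runs, by
$$A^{(0)}=A,\qquad A^{(\nu+1)}=A^{(\nu)}-Q_\nu(A^{(\nu)}),\qquad Y^{(\nu)}=X+RA^{(\nu)} .$$
The map $Q_\nu$ is odd and satisfies $|v-Q_\nu(v)|\le2^{-\nu-1}M$. So, given the shifts $u_\nu$, each $Y^{(\nu)}$ satisfies A.1 and A.2 with magnitudes at most $2^{-\nu}M$. By a union bound, the conclusions above hold for a pass on every $Y^{(\nu)}$ with $\nu<N$.

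The shift $u_\nu$ is independent of $A^{(\nu)}$. A given entry of $A^{(\nu)}$ therefore lies within $5\cdot2^{-T-\nu}M$ of a jump of $Q_\nu$ with probability at most $20\cdot2^{-T}$, which is rare. Outside these events, a complete pass on $Y^{(\nu)}$ gives $Q_\nu(\tilde A)=Q_\nu(A^{(\nu)})$ exactly.

By induction, the data in pass $\nu$ of the actual algorithm equal $Y^{(\nu)}$. When it stops, $\hat A-A=\tilde A-A^{(\nu)}$, and both levels are at most $\max\{4\tau_*/\gamma,\,2^{-N}M\}$. Since $A^{(\nu)}$ vanishes wherever $A$ does, Lemmas 4 and 5 give the two claims. ∎

**Proof of Corollary 2.** In the thin case take $B=P$.

In the incoherent case take $B=\operatorname{diag}(\|\phi_i\|^{-2})\Phi^\top P$. The off-diagonal entries of $\Theta$ are at most $c/L$ in absolute value, its rows and columns have norm at most $2\|\Phi\|$, and $\|\Theta\|\le\|\Phi\|^2$. This gives (3). Moreover
$$\|BF\|_\rho\le\sigma\max\{\sqrt L,\sqrt\rho\|\Phi\|\}=\sigma\sqrt L .$$

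In the RIP case put $s=\lceil12L^2/c^2\rceil$. Partition the atoms into $w=O(dL^2/K)$ groups of size at most $K/(s+1)$. Let $\mathcal K$ be the compact convex set of matrices $\Psi$, of the same shape as $\Phi$, with columns $\|\psi_i\|\le\sqrt2$ and with $\|\Psi\|^2\le2w$.

Fix $\Lambda\in\mathbb R^{d\times d}$, with columns $\lambda_i$. For a group $I$, let $J$ consist of $I$ and the positions of the $s$ largest absolute entries of each $\lambda_i$, $i\in I$. Then $|J|\le K$. For $i\in I$, let $\psi_i$ be the column of $\Phi_J(\Phi_J^\top\Phi_J)^{-1}$ indexed by $i$. Each group's block of $\Psi$ has norm at most $\sqrt2$, so $\Psi\in\mathcal K$.

The $i$th column of $\Phi^\top\Psi-I$ vanishes on $J$, so its inner product with $\lambda_i$ equals $\langle\psi_i,\Phi P_{J^c}\lambda_i\rangle$. Split $\lambda_i$ into blocks of $s$ entries in decreasing order of magnitude. The first block lies in $J$. Each later block has Euclidean norm at most $1/\sqrt s$ times the $\ell_1$ norm of the block before it. By the RIP, the inner product is therefore at most $\sqrt{3/s}\,\|\lambda_i\|_1$.

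By the minimax theorem, a single $\Psi\in\mathcal K$ satisfies
$$\|\Phi^\top\Psi-I\|_\infty\le\sqrt{3/s}\le c/(2L).$$
Take $B=\operatorname{diag}(\langle\psi_i,\phi_i\rangle^{-1})\Psi^\top P$, where the normalizing factors are at most 2. The RIP gives $\|\Phi\|^2\le3d/K$. So the rows and columns of $\Theta$ have norm $O(L\sqrt{d/K})$, and $\|\Theta\|=O(Ld/K)$. Hence (3) holds when $\rho d\le K/(CL^3)$. Finally,
$$\|BF\|_\rho\le2\sigma\max\{\sqrt{2L},\sqrt{2\rho w}\}\le3\sigma\sqrt L .\qquad∎$$

## 4. Rank and Sparsity for Random Dictionaries

The simulations in [1] use a Gaussian dictionary, a background with Gaussian factors, and coefficients with random signs. We now treat this setting analytically and allow dense noise.

Let $d\ge n$, and let $R$ have independent $\mathcal N(0,1/n)$ entries, independent of everything else. Let $X=X_0+E_0$. Here $X_0=F_0G_0$ is as in A.1, with $F_0\in\mathbb R^{n\times r}$ an arbitrary fixed matrix of rank $r<n$. The noise $E_0$ has independent $\mathcal N(0,\sigma_0^2)$ entries, where $\sigma_0\ge0$. Assume A.2 and put $n_0=n-r$.

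**Corollary 7.** *Suppose $n_0\ge C(kL+L^3)$ and $m\ge CnL^2$. Run the algorithm with $\rho$ equal to a small constant times $n_0/(dL)$. With probability at least $1-2(dmN)^{-5}$,*
$$\|\hat A-A\|_\infty\le C\big(\sigma_0\sqrt{Ln/n_0}+2^{-N}M\big).$$
*If also $2^{-N}M\le\sigma_0$, the best rank-$r$ approximation $\hat X_r$ of $Y-R\hat A$ satisfies*
$$\|\hat X_r-X_0\|\le C\sigma_0\sqrt m,\qquad\|\hat X_r-X_0\|_F\le C\sigma_0\sqrt{rm}.$$

*Proof.* Assumption A.1 holds with $F=[F_0,\ \sigma_0I]$, which has at most $2n$ columns. Let $U_\perp$ be an orthonormal basis for the orthogonal complement of the range of $F_0$, and take $P=\sqrt{2n/n_0}\,U_\perp^\top$. Then $\sigma=\sigma_0\sqrt{2n/n_0}$, and $\Phi$ has independent $\mathcal N(0,2/n_0)$ entries.

Standard Gaussian bounds show that, outside rare events,
$$1\le\|\phi_i\|\le2,\qquad|\langle\phi_i,\phi_l\rangle|\le C_0\sqrt{L/n_0}\le c/L,$$
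$$\|\Phi\|^2\le C_0d/n_0,\qquad\|R\|^2\le C_0d/n,\qquad\ell\le C_0n/d .$$
The last bound follows from the smallest singular value of $R$ when $d\ge4n$, and is trivial otherwise. So the incoherent case of Corollary 2 applies, $p\le\rho$, and A.3 holds. Theorem 1 gives the first claim.

By A.3, the second bound in Theorem 1 is $O(\omega\sqrt{\rho m})$. When $2^{-N}M\le\sigma_0$, this gives $\|R(\hat A-A)\|=O(\sigma_0\sqrt m)$. Also $\|E_0\|=O(\sigma_0\sqrt m)$. Truncation to rank $r$ at most doubles the spectral error, and $\hat X_r-X_0$ has rank at most $2r$. ∎

The rate $\sigma_0\sqrt{rm}$ is the usual rate for denoising a rank-$r$ matrix when there is no sparse component at all.

Next we show that no analysis of the convex program can give the same range of rank and sparsity.

**Proposition 8.** *Let $\sigma_0=0$, $m\ge r$ and $n_0\ge k+L$, and suppose all $M_{ij}\ne0$. If $k\ge Cn_0^2/r$, then with probability at least $1-(dmN)^{-5}$ the true pair is not a minimizer of (2) for any $\lambda\ge0$.*

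*Proof.* Let $U$ and $V$ hold the left and right singular vectors of $X$. Optimality requires a matrix $W$ with $U^\top W=0$ and $\|W\|\le1$ such that
$$\big(R^\top(UV^\top+W)\big)_{ij}=\lambda\operatorname{sign}(A_{ij})\quad\text{whenever }A_{ij}\ne0 .$$
Put $Z=R^\top UV^\top$ and $\Omega=\{(i,j):A_{ij}Z_{ij}<0\}$. Since $\lambda\ge0$, we have $|(R^\top W)_{ij}|\ge|Z_{ij}|$ on $\Omega$.

Let $S_j$ be the support of column $j$. Outside rare events $|S_j|\le C_0n_0$, and hence $\|U_\perp^\top RP_{S_j}\|^2\le C_0n_0/n$ for all $j$. Since $W$ has rank at most $n_0$,
$$\sum_\Omega Z_{ij}^2\le\max_j\|U_\perp^\top RP_{S_j}\|^2\,\|W\|_F^2\le C_0n_0^2/n. \tag{11}$$

On the other hand, outside rare events $\|Z\|_F^2=\|U^\top R\|_F^2\ge dr/(2n)$ and $\|Z\|_\infty^2\le C_0L/n$. Given $Z$, each non-zero entry belongs to $\Omega$ independently with probability $p/2$. Since $kr\ge CL^2$, the Chernoff bound gives $\sum_\Omega Z_{ij}^2\ge kr/(8n)$ outside a rare event. For large $C$ this contradicts (11). ∎

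There is also a limit for every method. If a column has more than $n-r$ non-zeros, some non-trivial combination of its atoms lies in the range of $F_0$. Its coefficients then cannot be determined exactly, even when that range and the support are known. The table summarizes the noiseless case.

| | Non-zeros per column |
|---|---|
| Guarantee for (2) in [1] | at most $1/(2r)$ on average |
| Limit of (2), for any $\lambda$ | $O((n-r)^2/r)$ |
| Corollary 7 | $\Omega((n-r)/L)$ |
| Limit of any method, even with the subspace known | $n-r$ |

For example, at rank $r=n-\sqrt n$ the convex program fails with a constant number of non-zeros per column. The algorithm above tolerates order $\sqrt n/L$.

## 5. Conclusions

We have shown that demixing in a known dictionary does not require a low-rank background. It suffices that some unknown projection or whitening makes the dictionary suitable for sparse recovery. A short sequence of convex programs then learns the needed filters from the contaminated data. For random overcomplete dictionaries, this determines the trade-off between rank and sparsity up to one logarithmic factor, including ranks at which convex demixing fails.

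The result has limits. It assumes a Gaussian right factor, random supports and signs, and a polylogarithmic factor more columns than the rank. In contrast, [1, 2] treat deterministic components. It also needs density $O(1/L)$, while for $R=I$ and small rank a constant density is possible [6]. Removing this logarithm at nearly full rank, and adapting to atoms whose whitened norms differ widely, remain open.
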